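\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\intra}{{\rm intra}}
\newcommand{\inter}{{\rm inter}}
\newcommand{\ctl}{{\rm ctl}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\PC}[1]{^{(#1)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of a Corrected Criterion for Vibrational Stabilization of Cluster Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast sinusoidal vibrations of the couplings within clusters can make an invariant cluster synchronization manifold of a Kuramoto network locally exponentially stable. Qin, Nobili, Bassett, and Pasqualetti gave an $M$-matrix criterion for this effect. Their argument combines a converse Lyapunov theorem, a theorem on interconnected systems, and an averaging theorem. We give a short proof that needs none of the three: over one time window the nonlinear network performs an Euler step, up to a small error, and this step shrinks an explicit norm. The proof covers all commensurable vibration frequencies. It covers incommensurable ones if the transition matrix generated by the vibrations and its inverse are almost periodic. The criterion needs one correction: its constants must bound twice the inter-cluster perturbation. A network of four oscillators shows that it is false with any smaller factor. For explicit constants obtained from the lemma to which the original paper refers, we prove the criterion as printed.
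\end{abstract}

\begin{IEEEkeywords}
Vibrational Control, Cluster Synchronization, Kuramoto Oscillators, $M$-Matrices
\end{IEEEkeywords}

\section{Introduction}

An oscillator network is cluster synchronized when its nodes split into groups whose members share a phase. Such patterns serve as models of coordinated brain activity, which is disturbed in conditions such as Parkinson's disease \cite{Hammond}. Phases are hard to measure in this setting, so one would like to stabilize a pattern without feedback. Vibrational control does so by making the parameters of a system oscillate rapidly \cite{Meerkov,BBM}.

Qin, Nobili, Bassett, and Pasqualetti \cite{QNBP} studied this strategy for Kuramoto networks. Their main result \cite[Th.~1]{QNBP} uses an $M$-matrix to weigh the robustness of each vibrated cluster against the perturbations coming from the others. The present paper gives a direct proof of this criterion and determines the constant with which it is valid.

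\medskip\noindent
\textbf{Related work.}
The criterion without vibrations is due to Menara \emph{et al.} \cite{Menara}. The vibrational version first appeared in \cite{QBP}, and a revision \cite{QNBP2} of \cite{QNBP} states it for almost periodic inputs. The papers \cite{QBP,QNBP,QNBP2} all pass through a (partly or fully) linearized system and then a partially averaged one. We know of no other proof.

The ideas used below have earlier sources. The change of coordinates that removes the vibrations is the standard one \cite{Meerkov,BBM}, also used in \cite{QNBP}. Aeyels and Peuteman \cite{AP,PA} proved averaging results by testing a Lyapunov function only at sampling times, and Kato and Ishii \cite{KI} applied this idea to Kuramoto clusters without vibrations. Weighted sums of local norms belong to the theory of large-scale systems \cite{Siljak}. Contraction of networks and of Euler steps is surveyed in \cite[Properties~2 and~3]{DB}.

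\medskip\noindent
\textbf{Paper contributions.}
We work in the setting of \cite{QNBP}: the manifold is invariant, and sinusoidal vibrations act within clusters only. First, we combine the above ideas into a single estimate on the nonlinear system, which proves the criterion (Theorem~\ref{thm}). It applies to all commensurable frequencies, which is the periodic case of \cite[Th.~1]{QNBP}. It also applies to the case of \cite{QNBP2}, provided that the transition matrix and its inverse are almost periodic, as is asserted there. Second, we settle the choice of the perturbation constants, for which \cite{QNBP} gives no values. If they may be any bounds on the perturbation, the printed statement is false (Section~\ref{sec:example}). Theorem~\ref{thm} asks that they bound twice the perturbation, and no smaller factor works. The constants obtained from \cite[Lemma~3.1]{Menara}, to which \cite{QNBP} refers, meet this requirement. For them the printed statement holds (Corollary~\ref{cor}).

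The proof in \cite{QNBP} rests on three general results: a converse Lyapunov theorem for partial stability \cite[Th.~4.4]{HC}, a composite quadratic Lyapunov theorem \cite[Th.~9.2]{Khalil}, and an adaptation, not written out, of the averaging theorem \cite[Th.~10.4]{Khalil}. The proof given here never establishes the stability of a linearized or averaged system, so there is nothing to transfer back. Its tools are Taylor's formula, Gr\"onwall's inequality, and the nonnegativity of the inverse of an $M$-matrix.

\medskip\noindent
\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathbf 1$ for the vector of ones. Distances on the torus $\mathbb T^n$ are geodesic. An \emph{$M$-matrix} is a real square matrix with nonpositive off-diagonal entries and positive leading principal minors. Equivalently, it has nonpositive off-diagonal entries and an entrywise nonnegative inverse \cite[Th.~2.5.3]{HJ}.

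\section{Problem Formulation}

\subsection{Kuramoto-Oscillator Networks}

We study $n$ oscillators with phases $\theta_i$, natural frequencies $\omega_i$, and coupling weights $w_{ij}\ge0$. Links run in both directions, but $w_{ij}$ and $w_{ji}$ may differ. The nodes are partitioned into clusters $\CP_1,\dots,\CP_r$ of sizes $n_k\ge2$. The network is connected, and so is the subnetwork on each cluster.

\begin{definition}[\textit{Cluster synchronization manifold}]
Let $\CM$ be the set of all $\theta\in\mathbb T^n$ that are constant on each cluster.
\end{definition}

\begin{assumption}[\textit{Invariance}]\label{as:inv}
For each $k$: i) $\omega_i$ is the same for all $i\in\CP_k$; and ii) for each $\ell\ne k$, the sum $a_{k\ell}:=\sum_{q\in\CP_\ell}w_{iq}$ is the same for all $i\in\CP_k$.
\end{assumption}

\subsection{Vibrational Control in Kuramoto-Oscillator Networks}

The controlled network is
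\begin{equation}\label{eq:kuramoto}
\dot\theta_i=\omega_i+\sum_{j=1}^n\Big(w_{ij}+\frac{u_{ij}}{\varepsilon}\sin\frac{\beta_{ij}t}{\varepsilon}\Big)\sin(\theta_j-\theta_i).
\end{equation}
The numbers $u_{ij}\in\R$ and $\beta_{ij}>0$ are fixed, and $\varepsilon>0$ is small. As in \cite{QNBP}, $u_{ij}=0$ unless $i$ and $j$ are linked and lie in the same cluster.

\begin{definition}[\textit{Exponential stability}]
We call $\CM$ exponentially stable if there are $C,c,\delta>0$ such that every solution of \eqref{eq:kuramoto} with $\dist(\theta(0),\CM)<\delta$ obeys $\dist(\theta(t),\CM)\le Ce^{-ct}\,\dist(\theta(0),\CM)$ for $t\ge0$.
\end{definition}

\noindent
\textbf{Objective:} We want to deduce this property, for each small $\varepsilon$, directly from the $M$-matrix condition.

\section{Preliminary}

\subsection{Graph-theoretical Notations}

Fix a spanning tree of the network that contains a spanning tree of each cluster, and orient its edges. Lift the phases to real numbers, and attach the difference $\theta_i-\theta_j$ to each tree edge $(i,j)$. The differences within $\CP_k$ form a vector $x_k\in\R^{n_k-1}$, and we set $x=(x_1,\dots,x_r)\in\R^{n-r}$. Other vectors in $\R^{n-r}$ are split into blocks in the same way. The remaining differences form $y\in\R^{r-1}$.

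Summing along tree paths writes every phase difference as a linear function of $(x,y)$. If both nodes lie in $\CP_k$, this function involves only $x_k$.

\subsection{Incremental Dynamics}

Subtract the equations \eqref{eq:kuramoto} along the tree edges within clusters. The natural frequencies cancel, and in the fast time $s=t/\varepsilon$ we get
\begin{equation}\label{eq:x}
\frac{dx}{ds}=\varepsilon f_\intra(x)+\varepsilon f_\inter(x,y)+f_\ctl(s,x).
\end{equation}
The three terms collect the weights within clusters, the weights between clusters, and the vibrations. For example, the entry of $f_\inter$ for a tree edge $(i,j)$ in $\CP_k$ is
\begin{equation}\label{eq:finter}
\sum_{\ell\ne k}\sum_{q\in\CP_\ell}\big[w_{iq}\sin(\theta_q-\theta_i)-w_{jq}\sin(\theta_q-\theta_j)\big].
\end{equation}
All three terms vanish at $x=0$; for $f_\inter$ this follows from Assumption~\ref{as:inv}. Their entries are finite sums, with bounded coefficients, of sines of linear functions of $(x,y)$. Hence their first and second derivatives in $x$ are bounded uniformly in $(s,x,y)$. We will not need the equation for $y$.

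The equilibrium $x=0$ is \emph{exponentially stable uniformly in $y$} if there are $C,c,\delta>0$ such that, in the original time $t$ and for any $y(0)$,
\begin{equation}\label{eq:partial}
\|x(0)\|<\delta\quad\Longrightarrow\quad\|x(t)\|\le Ce^{-ct}\|x(0)\|\quad\text{for all }t\ge0.
\end{equation}

\section{Vibrational Stabilization: General Results}

Let $J$, $N(y)$, and $P(s)$ be the Jacobians in $x$, at $x=0$, of $f_\intra$, $f_\inter$, and $f_\ctl$. Fix $s_0\in\R$ and define the transition matrix $\Phi(s)$ by
\begin{equation}\label{eq:Phi}
\frac{d\Phi}{ds}=P(s)\Phi,\qquad\Phi(s_0)=I.
\end{equation}
The $k$th blocks of $f_\intra$ and $f_\ctl$ involve no state other than $x_k$. So $J$, $P$, and $\Phi$ are block diagonal, and we mark their blocks by a superscript $(k)$. The matrix $N(y)$ need not be block diagonal.

\begin{assumption}[\textit{Existence of the average}]\label{as:avg}
The matrices $\Phi(s)$ and $\Phi^{-1}(s)$ are bounded, and the limit
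\begin{equation}\label{eq:Jbar}
\bar J=\lim_{\tau\to\infty}\frac1\tau\int_\sigma^{\sigma+\tau}\Phi^{-1}(s)J\Phi(s)\,ds
\end{equation}
exists uniformly in $\sigma$.
\end{assumption}

The limit is block diagonal and does not depend on $\sigma$. In the periodic setting of \cite[Th.~1]{QNBP}, the assumption is automatic.

\begin{lemma}[\textit{Periodic vibrations}]\label{lem:periodic}
If the functions $u_{ij}\sin(\beta_{ij}s)$ have a common period $T$, then $\Phi$ is $T$-periodic. Consequently, Assumption~\ref{as:avg} holds, and $\bar J$ is the mean of $\Phi^{-1}J\Phi$ over one period.
\end{lemma}

See Appendix~\ref{pf:periodic} for the proof. Assumption~\ref{as:avg} also holds whenever $\Phi$ and $\Phi^{-1}$ are almost periodic. Indeed, almost periodic functions are bounded, are closed under sums and products, and have means that converge uniformly in the starting point \cite[Chs.~1 and~3]{Fink}. For incommensurable frequencies we keep Assumption~\ref{as:avg} as a hypothesis.

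To measure the influence of the clusters on each other, take constants $\bar\gamma_{k\ell}\ge0$ such that
\begin{equation}\label{eq:gamma}
2\,\big\|\big(\Phi^{-1}(s)N(y)\Phi(s)z\big)_k\big\|\le\sum_{\ell=1}^r\bar\gamma_{k\ell}\|z_\ell\|\qquad\text{for all }k,s,y,z.
\end{equation}
They exist because $\Phi$, $\Phi^{-1}$, and $N$ are bounded.

\begin{theorem}[{$M$-matrix criterion}]\label{thm}
Let Assumptions~\ref{as:inv} and~\ref{as:avg} hold, and let the $\bar\gamma_{k\ell}$ satisfy \eqref{eq:gamma}. Suppose that $\bar J$ is Hurwitz, and define the positive definite matrices $\bar X_k$ by
\begin{equation}\label{eq:lyap}
(\bar J\PC{k})^\top\bar X_k+\bar X_k\bar J\PC{k}=-I.
\end{equation}
Suppose also that $S=[s_{k\ell}]_{r\times r}$ is an $M$-matrix, where
\begin{equation}\label{eq:S}
s_{kk}=\lambda_{\max}^{-1}(\bar X_k)-\bar\gamma_{kk},\qquad s_{k\ell}=-\bar\gamma_{k\ell}\quad(k\ne\ell).
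\end{equation}
Then, for some $\varepsilon^*>0$ and every $\varepsilon\in(0,\varepsilon^*)$:

(i) $x=0$ is exponentially stable uniformly in $y$;

(ii) $\CM$ is exponentially stable along \eqref{eq:kuramoto}.

\noindent
The constants $C$ and $c$ can be taken independent of $\varepsilon$, while $\delta$ may depend on it.
\end{theorem}

The proof is in Appendix~\ref{pf:thm}. It follows the variable $z=\Phi^{-1}x$ over a window of fixed length $\tau$ in fast time. During the window $z$ hardly moves, so its increment is close to an Euler step of size $\varepsilon\tau$. The condition on $S$ provides a norm that decreases under every such step, however $y$ behaves.

\begin{remark}[\textit{The factor $2$}]\label{rem:two}
The equation \eqref{eq:lyap}, the matrix \eqref{eq:S}, and the conclusions (i) and (ii) are those of \cite[Th.~1]{QNBP}. There, the bound \eqref{eq:gamma} appears without the factor $2$.\footnote{The vector $z$ is also missing from the left side of the bound in \cite{QNBP}. It is restored in \cite{QNBP2}.} The factor is lost when the gradient $2\bar X_kz_k$ of $z_k^\top\bar X_kz_k$ is bounded by $\lambda_{\max}(\bar X_k)\|z_k\|$. Section~\ref{sec:example} shows that no proof can do without it.
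\end{remark}

\noindent
\textbf{Connections with robustness measures:} An equivalent correction keeps the bound of \cite{QNBP} and puts $-2I$ on the right side of \eqref{eq:lyap}. This is the normalization of the robustness measure of Patel and Toda \cite{PT}, as recalled in \cite[Remark~1]{QBP}.

\section{Explicit Perturbation Bounds}

For the existence of its constants, \cite{QNBP} points to the argument of \cite[Lemma~3.1]{Menara}. The constants in that lemma are $2\bar n\,a_{k\ell}$, where $\bar n:=\max_k(n_k-1)$ and $a_{kk}:=\sum_{\ell\ne k}a_{k\ell}$. Carrying them through the substitution $x=\Phi z$ gives
\begin{equation}\label{eq:explicit}
\bar\gamma_{k\ell}=2\bar n\,a_{k\ell}\,\sup_s\big\|\Phi\PC{k}(s)^{-1}\big\|\,\big\|\Phi\PC{\ell}(s)\big\|.
\end{equation}
These values have enough slack to absorb the missing factor.

\begin{lemma}[\textit{Admissible constants}]\label{lem:explicit}
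Under Assumptions~\ref{as:inv} and~\ref{as:avg}, the constants \eqref{eq:explicit} satisfy \eqref{eq:gamma}.
\end{lemma}

The lemma is proved in Appendix~\ref{pf:explicit} and plays no part in the proof of Theorem~\ref{thm}. Together they give the criterion in its printed form.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:inv} and~\ref{as:avg} hold, and let $\bar J$ be Hurwitz. If the matrix $S$ built from \eqref{eq:lyap}, \eqref{eq:S}, and \eqref{eq:explicit} is an $M$-matrix, then the conclusions of Theorem~\ref{thm} hold.
\end{corollary}

\section{A Four-Oscillator Example}\label{sec:example}

We show that Theorem~\ref{thm} becomes false if the factor $2$ in \eqref{eq:gamma} is replaced by any $\kappa\in(0,2)$. The case $\kappa=1$ is the bound of \cite{QNBP,QNBP2}.

Take $\CP_1=\{1,2\}$, $\CP_2=\{3,4\}$, and all $\omega_i=0$. The links within clusters have weight $1$, and any two nodes in different clusters are linked with weight $b\in(1,2/\kappa)$. All links within clusters receive the vibration $v(t)=(u/\varepsilon)\sin(t/\varepsilon)$, with $u$ arbitrary. In the coordinates $x=(\theta_1-\theta_2,\theta_3-\theta_4)$ and $y=\theta_3-\theta_1$,
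\begin{equation*}
J=-2I,\qquad P(s)=-2u\sin(s)\,I,\qquad N(y)=-2b\cos(y)\,I.
\end{equation*}
Thus $\Phi$ is a multiple of $I$, $\bar J=-2I$, and $\bar X_k=1/4$. The bound with factor $\kappa$ holds for $\bar\gamma_{11}=\bar\gamma_{22}=2\kappa b$ and $\bar\gamma_{12}=\bar\gamma_{21}=2-\kappa b$, all of which are positive. The resulting matrix
\begin{equation*}
S=(2-\kappa b)\begin{bmatrix}2&-1\\-1&2\end{bmatrix}
\end{equation*}
is an $M$-matrix.

However, substitution shows that $\theta=(\alpha,-\alpha,\pi+\alpha,\pi-\alpha)$ solves \eqref{eq:kuramoto} whenever $\dot\alpha=(b-1-v(t))\sin2\alpha$. For $\alpha(0)\in(0,\pi/2)$ this equation integrates to
\begin{equation*}
\tan\alpha(t)=\tan\alpha(0)\,\exp\big(2(b-1)t-2u(1-\cos(t/\varepsilon))\big).
\end{equation*}
Since $b>1$, the difference $\theta_1-\theta_2=2\alpha$ tends to $\pi$, however small $\alpha(0)$ is. Hence $\CM$ is unstable for every $\varepsilon>0$.

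\appendices

\section{Proof of Lemma~\ref{lem:periodic}}\label{pf:periodic}

We use the classical reflection argument for odd periodic systems. Because $P(-s)=-P(s)$, both $\Phi(s)$ and $\Phi(-s)$ solve the differential equation in \eqref{eq:Phi}. They agree at $s=0$, so they are equal. Because $P$ is $T$-periodic, $\Phi(s+T)$ is a solution too. It agrees with $\Phi(s)$ at $s=-T/2$, and hence everywhere. The remaining claims follow since $\Phi$ and $\Phi^{-1}$ are continuous and periodic. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm}}\label{pf:thm}

Let $\varepsilon\le1$. The constants in $O(\cdot)$ do not depend on $\varepsilon$, on the step size $h$, on time, or on the state.

\medskip\noindent
\emph{Step 1: An Euler step shrinks a norm.}
Put $\lambda_k=\lambda_{\max}(\bar X_k)$ and $d^\top=2\,\mathbf 1^\top S^{-1}$. Each $d_k$ is positive, because $S^{-1}$ is nonnegative and has no zero column. Define the norms
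\begin{equation*}
|v|_k=\sqrt{v^\top\bar X_kv/\lambda_k}\le\|v\|,\qquad V(\zeta)=\sum_{k=1}^rd_k|\zeta_k|_k .
\end{equation*}
For $h>0$, equation \eqref{eq:lyap} gives
\begin{equation*}
|v+h\bar J\PC{k}v|_k^2=|v|_k^2-\frac{h}{\lambda_k}\|v\|^2+h^2|\bar J\PC{k}v|_k^2 .
\end{equation*}
Apply $\sqrt{a^2+b}\le a+b/(2a)$ with $a=|v|_k\le\|v\|$, the case $v=0$ being trivial. This yields
\begin{equation*}
|v+h\bar J\PC{k}v|_k\le|v|_k-\frac{h}{2\lambda_k}\|v\|+O(h^2\|v\|).
\end{equation*}
Now let $\zeta,p\in\R^{n-r}$ satisfy $2\|p_k\|\le\sum_\ell\bar\gamma_{k\ell}\|\zeta_\ell\|$ for all $k$. By the triangle inequality, and then by $\sum_kd_ks_{k\ell}=2$ and $\sum_\ell\|\zeta_\ell\|\ge\|\zeta\|$,
\begin{align}
V\big(\zeta+h(\bar J\zeta+p)\big)&\le V(\zeta)-\frac h2\sum_{k,\ell}d_ks_{k\ell}\|\zeta_\ell\|+O(h^2\|\zeta\|)\nonumber\\
&\le V(\zeta)-h\|\zeta\|+O(h^2\|\zeta\|).\label{eq:euler}
\end{align}

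\medskip\noindent
\emph{Step 2: One window is an Euler step.}
By Assumption~\ref{as:avg}, we can fix $\tau>0$ so that
\begin{equation*}
E_\sigma:=\frac1\tau\int_\sigma^{\sigma+\tau}\Phi^{-1}J\Phi\,ds-\bar J
\end{equation*}
satisfies $V(E_\sigma\zeta)\le\|\zeta\|/4$ for all $\sigma$ and $\zeta$. (In the periodic case, $\tau=T$ gives $E_\sigma=0$.) From now on $h=\varepsilon\tau$, and constants may depend on $\tau$.

Along any solution of the nonlinear network, set $z=\Phi^{-1}x$. Taylor's formula in \eqref{eq:x} gives $dx/ds=(P+\varepsilon J+\varepsilon N(y))x+O(\|x\|^2)$. By \eqref{eq:Phi} and the boundedness of $\Phi^{\pm1}$,
\begin{equation}\label{eq:z}
\frac{dz}{ds}=\varepsilon\,\Phi^{-1}\big(J+N(y)\big)\Phi\,z+O(\|z\|^2).
\end{equation}
Suppose that $\zeta:=z(\sigma)$ satisfies $\|\zeta\|\le\varepsilon^2$, and let $s\in[\sigma,\sigma+\tau]$. The right side of \eqref{eq:x} is $O(\|x\|)$, so Gr\"onwall's inequality gives $x(s)=O(\|x(\sigma)\|)$, that is,
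\begin{equation}\label{eq:window}
z(s)=O(\|\zeta\|).
\end{equation}
The remainder in \eqref{eq:z} is therefore $O(\varepsilon^2\|\zeta\|)$, and the whole right side is $O(\varepsilon\|\zeta\|)$. Hence $z(s)=\zeta+O(\varepsilon\|\zeta\|)$. Insert this into \eqref{eq:z} and integrate over the window:
\begin{equation}\label{eq:step}
z(\sigma+\tau)=\zeta+h(\bar J\zeta+p)+hE_\sigma\zeta+O(h^2\|\zeta\|),\qquad
p:=\frac1\tau\int_\sigma^{\sigma+\tau}\Phi^{-1}N(y(s))\Phi\,\zeta\,ds.
\end{equation}
By \eqref{eq:gamma}, this $p$ meets the requirement of Step~1, whatever the function $y(s)$ is.

\medskip\noindent
\emph{Step 3: Iteration.}
Choose $m,M>0$ with $m\|\cdot\|\le V\le M\|\cdot\|$, and set $c=1/(2M)$. By \eqref{eq:euler} and \eqref{eq:step}, there is $\varepsilon^*\in(0,1]$ such that, for $\varepsilon<\varepsilon^*$ and $\|\zeta\|\le\varepsilon^2$,
\begin{equation*}
V\big(z(\sigma+\tau)\big)\le V(\zeta)-\tfrac34h\|\zeta\|+O(h^2\|\zeta\|)\le V(\zeta)-\tfrac12h\|\zeta\|\le e^{-ch}V(\zeta).
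\end{equation*}
The condition $V(z)\le m\varepsilon^2$ implies $\|z\|\le\varepsilon^2$, so it passes from the start of each window to the start of the next. It holds at $s=0$ if $\|x(0)\|<\delta:=m\varepsilon^2/(M\|\Phi^{-1}(0)\|)$. In that case $V(z(j\tau))\le e^{-cjh}V(z(0))$ for $j=0,1,\dots$. For $s\in[j\tau,(j+1)\tau]$ we have $jh\ge\varepsilon s-\tau$, so \eqref{eq:window} gives $z(s)=O(e^{-c\varepsilon s}\|z(0)\|)$. Since $t=\varepsilon s$ and $\Phi^{\pm1}$ are bounded, this is \eqref{eq:partial}, and (i) is proved.

For (ii), lift the initial phases so that the entries of $x(0)$ lie in $[-\pi,\pi]$. By the triangle inequality, each entry is then at most $2\,\dist(\theta(0),\CM)$ in absolute value. At any time, moving all phases of each cluster to the phase of one of its nodes shows that $\dist(\theta,\CM)\le n\|x\|$. Thus (ii) follows from (i). \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:explicit}}\label{pf:explicit}

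As $\Phi$ is block diagonal, it is enough to show that the blocks of $N(y)$ satisfy $\|N_{km}\|\le\bar n\,a_{km}$. At a point of $\CM$ with cluster phases $\psi_1,\dots,\psi_r$, the derivative of \eqref{eq:finter} in a direction $\eta\in\R^n$ is
\begin{equation*}
\sum_{\ell\ne k}\cos(\psi_\ell-\psi_k)\Big[\sum_{q\in\CP_\ell}(w_{iq}-w_{jq})\eta_q-a_{k\ell}(\eta_i-\eta_j)\Big].
\end{equation*}
To get the column of $N$ for a tree edge $(i',j')$ in $\CP_m$, delete that edge from the tree and let $\eta$ be the indicator of the component containing $i'$. This $\eta$ raises the coordinate of that edge by one and leaves the other coordinates of $(x,y)$ unchanged. It is constant on each $\CP_\ell$ with $\ell\ne m$, so for those $\ell$ the sum over $q$ vanishes by Assumption~\ref{as:inv}.

For $m=k$ we obtain $N_{kk}=-\sum_{\ell\ne k}a_{k\ell}\cos(\psi_\ell-\psi_k)\,I$, whose norm is at most $a_{kk}$. For $m\ne k$ we have $\eta_i=\eta_j$, so each entry of $N_{km}$ is a cosine times a difference of two numbers in $[0,a_{km}]$. The block has at most $\bar n$ rows and $\bar n$ columns, so $\|N_{km}\|\le\bar n\,a_{km}$. \hfill$\blacksquare$

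\end{document}
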